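\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\ptac}{\mathcal{P}_2^{\mathrm{ac}}}

\begin{document}

\title{Logarithmic Regret for the Parabolic Monge-Amp\`ere Iteration\\ via Pointwise Duality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, elementary proof of the logarithmic regret theorem of Deb and Liang for the discretized parabolic Monge-Amp\`ere PDE. After the potentials are centered, their Fenchel conjugates satisfy a pointwise inequality that telescopes against the last iterate. The theorem then reduces to showing that certain explicit functions have mass at most one. This follows from the Pr\'ekopa-Leindler inequality, whose short proof we include. The argument uses no Wasserstein calculus, no optimal transport map to the comparator, and no integration by parts. It yields the same constants for every comparator density, with no regularity or decay condition. The evolution variational inequality and the last iterate bounds follow as by-products.
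\end{abstract}

\section{Introduction}\label{sec:intro}

A generative model can sample from a target density $e^{-f}$ in one step if it knows a map that pushes a simple reference density $e^{-g}$ onto $e^{-f}$. Deb and Liang \cite{DL} construct such maps as gradients of convex potentials $\psi_k$. They update the potentials by a forward Euler scheme for the parabolic Monge-Amp\`ere PDE, an equation that also describes the Sinkhorn algorithm at low temperature \cite{Berman,DKPS}. Their main regret theorem \cite[Theorem 4.3]{DL} concerns the densities $\rho_k=(\nabla\psi_k)\#e^{-g}$ and a comparator density $\pi$. It states that
$$\sum_{k=0}^T\big(KL(\rho_k|e^{-f})-KL(\pi|e^{-f})\big)=O(\log T)$$
for a strongly log-concave reference, under bounds on the Hessians $\nabla^2\psi_k$ and on the update directions. The target need not be log-concave.

The proof in \cite{DL}, the only one we know of, is built on a Bregman divergence $B_G$ over the Wasserstein space. It has two parts.
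\begin{itemize}
\item[(i)] An evolution variational inequality (EVI). This requires transport representations of $B_G$ and a three-point identity involving two different mirror functions.
\item[(ii)] A comparison of $B_G$ with the KL divergence. This requires the Brenier potential of $\pi$, its Monge-Amp\`ere equation, a trace-determinant inequality, and an integration by parts. For this reason the potential is assumed to be twice differentiable and to satisfy a condition at infinity.
\end{itemize}

Our observation is that the comparator can be left out until the last line. Subtract from $\psi_k$ its mean under $e^{-g}$, and let $\phi_k$ be the Fenchel conjugate of the result. Completing a square and summing over $k$ gives, at \emph{every point} $x$,
\begin{equation}\label{eq:idea}
\sum_{k=0}^T KL(\rho_k|e^{-f})\le\sum_{k=0}^T\Big(\log\frac{q_k(x)}{e^{-f(x)}}+r_k(x)\Big),\qquad q_k:=\rho_k\,e^{\frac{\lambda}{M_k}(\phi_k-\phi_{T+1})}\;.
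\end{equation}
Here $r_k$ is the discretization error, $\lambda$ is the convexity constant of $g$, and $M_k$ is the smoothness constant of $\psi_k$. Each $q_k$ has mass at most one, so integrating \eqref{eq:idea} against $\pi$ proves the theorem.

The last iterate thus takes the place of the Brenier potential of $\pi$, and neither (i) nor (ii) is needed. The hypotheses on that potential disappear as well. Our contribution is this reduction. The tools that complete it are classical, and we prove each of them in full.

\subsection{Organization}
Section~\ref{sec:pma} recalls the iteration and centers it. Section~\ref{sec:conj} compares the conjugates of two potentials. Section~\ref{sec:regret} proves the regret theorem and then, in Section~\ref{sec:last}, derives the other regret and last iterate bounds of \cite{DL}. Appendix~\ref{app:conj} contains the one deferred step of the main proof. Appendix~\ref{app:regret} is not needed for the main theorem.

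\subsection{Notations}
We follow the notation of \cite{DL}. The set of probability densities on $\R^d$ with finite second moment is $\ptac(\R^d)$. We fix $e^{-f},e^{-g}\in\ptac(\R^d)$, and $Y$ is always a random vector with density $e^{-g}$. A function $u$ is \emph{centered} if $u(Y)$ is integrable with mean zero. We write $\#$ for push-forward, $KL(\pi|\rho)=\int\pi\log(\pi/\rho)$, and $u^*(x)=\sup_z(\langle x,z\rangle-u(z))$. Integrals are with respect to Lebesgue measure. A twice differentiable $u:\R^d\to\R$ is $m$-strongly convex if $\nabla^2u\succeq mI$ everywhere, and $M$-smooth if $\nabla^2u\preceq MI$ everywhere; these constants are always positive.

\section{The Parabolic Monge-Amp\`ere Iteration}\label{sec:pma}

Given step-sizes $\eta_k>0$, the scheme of \cite{DL} is
\begin{equation}\label{eq:scheme}
\psi_{k+1}=\psi_k+\eta_k\big(-f\circ\nabla\psi_k+g+\log\det\nabla^2\psi_k\big),\qquad k=0,\dots,T\;.
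\end{equation}
As in \cite[Section 4.2]{DL}, we assume throughout that each $\psi_k:\R^d\to\R$ is $m_k$-strongly convex for some $m_k>0$. Then $\nabla\psi_k$ is a bijection of $\R^d$ with inverse $\nabla\psi_k^*$, and \eqref{eq:scheme} presupposes that $f$ and $g$ are finite. The density $\rho_k:=(\nabla\psi_k)\#e^{-g}$ is given by $(\rho_k\circ\nabla\psi_k)\det\nabla^2\psi_k=e^{-g}$. Hence
\begin{equation}\label{eq:update}
\psi_{k+1}=\psi_k-\eta_k\,h_k\circ\nabla\psi_k,\qquad\text{where } h_k:=f+\log\rho_k\;.
\end{equation}
For a probability density $\pi$, define
$$K_k:=KL(\rho_k|e^{-f}),\qquad \bxi_k:=\nabla(h_k\circ\nabla\psi_k),\qquad \pi_k:=(\nabla\psi_k^*)\#\pi,\qquad A_k:=\int\|\bxi_k\|^2\pi_k\;.$$

We take $\rho_0\in\ptac(\R^d)$, which is automatic if $\psi_0$ is $M_0$-smooth. Then every $\psi_k(Y)$ is integrable. Indeed, each $\psi_k$ is bounded below. For an integrable upper bound, start from $\psi_0(y)\le\psi_0(0)+\langle y,\nabla\psi_0(y)\rangle$ and use $-h_k\le e^{-f}/\rho_k$ in \eqref{eq:update}. In particular, $K_k=\E h_k(\nabla\psi_k(Y))$ is finite. We may therefore set
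$$u_k:=\psi_k-\E\psi_k(Y),\qquad \phi_k:=u_k^*\;.$$
Subtracting means in \eqref{eq:update} (the same means are computed in \cite[Theorem 4.1]{DL}) brings the loss $K_k$ into the update:
\begin{equation}\label{eq:centered}
u_{k+1}-u_k=\eta_k\big(K_k-h_k\circ\nabla u_k\big)\;.
\end{equation}

\section{Differences of Fenchel Conjugates}\label{sec:conj}

\subsection{One Identity and Two Bounds}
Let $u:\R^d\to\R$ be convex and differentiable, and let $v:\R^d\to\R$ be continuous. Since $u^*(\nabla u(y))=\langle\nabla u(y),y\rangle-u(y)$, the definition of $v^*$ gives
\begin{equation}\label{eq:identity}
(u^*-v^*)(\nabla u(y))=\inf_z\big\{v(z)-u(y)-\langle\nabla u(y),z-y\rangle\big\}\;.
\end{equation}
We estimate this infimum once from each side. If $v$ is $m$-strongly convex, insert $v(z)\ge v(y)+\langle\nabla v(y),z-y\rangle+\frac m2\|z-y\|^2$ and minimize the quadratic in $z$ to get
\begin{equation}\label{eq:lower}
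(u^*-v^*)(\nabla u(y))\ge(v-u)(y)-\frac1{2m}\|\nabla(v-u)(y)\|^2\;.
\end{equation}
If $u$ is $M$-smooth, insert $u(y)+\langle\nabla u(y),z-y\rangle\ge u(z)-\frac M2\|z-y\|^2$ to get
\begin{equation}\label{eq:upper}
(u^*-v^*)(\nabla u(y))\le(v-u)(z)+\frac M2\|z-y\|^2\qquad\text{for all } y,z\;.
\end{equation}
The lower bound will control one step of the iteration. The upper bound will control the mass of $q_k$.

\subsection{From a Quadratic Bound to a Mass Bound}
The next lemma is the only place where the convexity of $g$ is used. It is proved from first principles in Appendix~\ref{app:conj}.

\begin{lemma}[Infimum convolution inequality]\label{lem:infconv}
Let $g$ be $\lambda$-strongly convex. Let $a:\R^d\to[-\infty,\infty)$ and $b:\R^d\to\R$ be Borel functions, with $b$ centered. If $a(y)\le b(z)+\frac\lambda2\|y-z\|^2$ for all $y,z$, then $\E e^{a(Y)}\le1$.
\end{lemma}

Suppose that $u$ is convex and $M$-smooth, and that $u$ and $v$ are centered. Multiplied by $\lambda/M$, inequality \eqref{eq:upper} is the hypothesis of Lemma~\ref{lem:infconv} with $b=\frac\lambda M(v-u)$. Therefore
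\begin{equation}\label{eq:mass}
\E\exp\Big(\frac\lambda M(u^*-v^*)(\nabla u(Y))\Big)\le1\;.
\end{equation}

\begin{remark}[Earlier work]
Lemma~\ref{lem:infconv} is the Bobkov-G\"otze dual form \cite{BG} of Talagrand's inequality \cite{Talagrand}. Its derivation from the Pr\'ekopa-Leindler inequality is due to Bobkov and Ledoux \cite{BL}, following Maurey \cite{Maurey}. The corresponding step in \cite{DL} is closer to the mass transport proof of Cordero-Erausquin \cite{CE}. Bounds such as \eqref{eq:lower} express the duality between strong convexity and smoothness. They are standard in online learning \cite{SS} and appear in the stability analysis of the Kantorovich semi-dual \cite{HR}. In entropic transport, Delalande \cite{Delalande} applies the Pr\'ekopa-Leindler inequality to the dual problem, and Chiarini, Conforti, Greco and Tamanini \cite{CCGT} combine one-sided Hessian bounds with Talagrand's inequality to prove convergence of the Sinkhorn algorithm.
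\end{remark}

\section{Regret and Convergence Analysis}\label{sec:regret}

\subsection{A Pointwise One-Step Inequality}

\begin{lemma}\label{lem:step}
Let $r_k:=\frac{\eta_k}{2m_{k+1}}\|\bxi_k\circ\nabla\psi_k^*\|^2$. For every $x\in\R^d$,
$$K_k\le h_k(x)+\frac{\phi_k(x)-\phi_{k+1}(x)}{\eta_k}+r_k(x)\;.$$
\end{lemma}

\begin{proof}
Apply \eqref{eq:lower} with $u=u_k$, $v=u_{k+1}$ and $y=\nabla\psi_k^*(x)$, so that $\nabla u(y)=x$. By \eqref{eq:centered}, we have $(v-u)(y)=\eta_k(K_k-h_k(x))$ and $\nabla(v-u)(y)=-\eta_k\bxi_k(y)$. Divide by $\eta_k$.
\end{proof}

\subsection{Logarithmic Regret}

We now prove \cite[Theorem 4.3]{DL}, for an arbitrary comparator.

\begin{thm}\label{thm:main}
Let $g$ be $\lambda$-strongly convex, let $\psi_k$ be $M_k$-smooth for $0\le k\le T$, and let $\pi$ be any probability density on $\R^d$.
\begin{itemize}
\item[(i)] If $\eta_k=1/S_{k+1}$, where $S_{k+1}:=\lambda\sum_{i=0}^k1/M_i$, then
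$$\sum_{k=0}^T\big(KL(\rho_k|e^{-f})-KL(\pi|e^{-f})\big)\le\frac12\sum_{k=0}^T\frac{1}{m_{k+1}S_{k+1}}\int\|\bxi_k(y)\|^2\pi_k(y)\dd y\;.$$
\item[(ii)] If $M_k\le M$, $m_{k+1}\ge m$ and $A_k\le A$ for $0\le k\le T$, and $\eta_k=M/(\lambda(k+1))$, then
$$\sum_{k=0}^T\big(KL(\rho_k|e^{-f})-KL(\pi|e^{-f})\big)\le\frac{AM}{2\lambda m}\big(1+\log(T+1)\big)\;.$$
\end{itemize}
\end{thm}

\begin{proof}
The $\phi_k$ are finite by strong convexity. Exchanging the order of summation gives
$$\sum_{k=0}^TS_{k+1}(\phi_k-\phi_{k+1})=\sum_{k=0}^T\frac\lambda{M_k}(\phi_k-\phi_{T+1})\;.$$
Put $q_k:=\rho_k\exp\big(\frac\lambda{M_k}(\phi_k-\phi_{T+1})\big)$. Summing Lemma~\ref{lem:step} over $k$ and then using $\log t\le t-1$, we obtain, wherever $\pi>0$,
$$\sum_{k=0}^TK_k\le\sum_{k=0}^T\big(f+\log q_k+r_k\big)\le\sum_{k=0}^T\Big(f+\log\pi+\frac{q_k}\pi-1+r_k\Big)\;.$$
By \eqref{eq:mass} with $u=u_k$ and $v=u_{T+1}$, we have $\int q_k\le1$. Integrating against $\pi$ therefore yields
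$$\sum_{k=0}^TK_k\le(T+1)\,KL(\pi|e^{-f})+\sum_{k=0}^T\frac{\eta_kA_k}{2m_{k+1}}\;,$$
which is (i). For (ii), apply (i) with every $M_k$ replaced by $M$, and use $\sum_{k=0}^T\frac1{k+1}\le1+\log(T+1)$.
\end{proof}

\begin{remark}[Comparison of hypotheses]\label{rem:hyp}
In \cite{DL}, the comparator lies in $\ptac(\R^d)$, and its Brenier potential $\psi_\pi$ must satisfy $e^{-g(y)}\big((\partial_i\psi_k^*)(\nabla\psi_\pi(y))-y_i\big)\to0$ as $|y_i|\to\infty$. The proof there also uses that $\psi_\pi$ is strictly convex and twice differentiable. Theorem~\ref{thm:main} needs none of these conditions. In part (ii), the bound $m_k\ge m$ is printed in \cite{DL} for $0\le k\le T$ but is used there for $1\le k\le T+1$. We have stated the latter range, because the index $T+1$ cannot be omitted; see Appendix~\ref{app:index}. The step-sizes are those of \cite{DL}, and parallel the schedule for strongly convex online optimization \cite{HAK}.
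\end{remark}

\begin{remark}[A functional inequality is unavoidable]
Take $T=0$, $\psi_0=\frac12\|\cdot\|^2$ and $\pi=e^{-f}\propto e^{-g-\epsilon w}$, with $w\in\mathcal C_c^\infty$. Then $M_0=1$ and $m_1=1-O(\epsilon)$. At order $\epsilon^2$, part (i) reads $\mathrm{Var}(w(Y))\le\lambda^{-1}\E\|\nabla w(Y)\|^2$. So every proof of the theorem also proves the sharp Poincar\'e inequality for strongly log-concave measures. In our proof, Lemma~\ref{lem:infconv} carries this content.
\end{remark}

\subsection{The EVI and Last Iterate Convergence}\label{sec:last}

The remaining bounds of \cite{DL} are stated in terms of the Bregman divergence of $G:=\frac12W_2^2(\cdot,e^{-g})$, where $W_2$ is the Wasserstein distance. Here we let $\pi$ and all $\rho_k$ belong to $\ptac(\R^d)$, and write
$$B_k:=B_G(\pi|\rho_k)=G(\pi)-G(\rho_k)-\int\Big(\frac12\|x\|^2-\phi_k(x)\Big)(\pi-\rho_k)(x)\dd x\;.$$
Up to a constant independent of $k$, this is $\int\phi_k\pi$. Consequently the two parts of the original proof are integrated forms of Lemma~\ref{lem:step} and \eqref{eq:mass}. Appendix~\ref{app:regret} gives the proofs.

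\begin{prop}\label{prop:evi}
We have $B_k\ge0$ and
\begin{equation}\label{eq:evi}
K_k+KL(\pi|\rho_k)\le KL(\pi|e^{-f})+\frac{B_k-B_{k+1}}{\eta_k}+\frac{\eta_kA_k}{2m_{k+1}}\;.
\end{equation}
If $g$ is $\lambda$-strongly convex and $\psi_k$ is $M$-smooth, then also $KL(\pi|\rho_k)\ge\frac\lambda MB_k$.
\end{prop}

\begin{cor}\label{cor:rest}
Suppose that $m_{k+1}\ge m$ and $A_k\le A$ at each step taken.
\begin{itemize}
\item[(i)] If $\eta_k=T^{-1/2}$, then $\sum_{k=0}^T\big(K_k-KL(\pi|e^{-f})\big)\le\sqrt T\big(B_0+\frac{T+1}{T}\frac A{2m}\big)$.
\item[(ii)] Let $\pi=e^{-f}$, let $g$ be $\lambda$-strongly convex, and let the $\psi_k$ be $M$-smooth. If $B_k>0$, then
$$\limsup_{\eta_k\to0}\frac{B_{k+1}-B_k}{\eta_kB_k}\le-\frac\lambda M\;.$$
If $\eta_k=CMB_0\log T/(\lambda T)$ for all $k$, where $C>0$ and $CB_0\log T\le T$, then
$$B_T\le\Big(T^{-CB_0}+\frac{CM^2A}{2\lambda^2m}\frac{\log T}T\Big)B_0\;.$$
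\end{itemize}
\end{cor}

Part (ii) is \cite[Theorem 4.4]{DL}, without conditions on the Brenier potential of the target. Part (i) is \cite[Theorem 4.2]{DL} with an additional factor $(T+1)/T$. The factor arises because the sum has $T+1$ terms, and Appendix~\ref{app:index} shows that it cannot be dropped.

\section*{Discussion and Future work}
The logarithmic regret bound is the integral of a pointwise inequality in which no comparator appears. The proof applies unchanged to any reference density for which the conclusion of Lemma~\ref{lem:infconv} holds. Like \cite{DL}, we assume the bounds on $m_k$, $M_k$ and $A_k$ along the iteration. It would be valuable to find conditions on $f$, $g$ and $\psi_0$ that guarantee them.

\appendix
\section*{Appendix}
Appendix~\ref{app:conj} proves Lemma~\ref{lem:infconv}. Appendix~\ref{app:regret} proves the results of Section~\ref{sec:last} and gives two examples about index ranges.

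\section{Proofs for Section~\ref{sec:conj}}\label{app:conj}

We use one auxiliary lemma. Its textbook proof (see, e.g., \cite{Gardner}) is reproduced below.

\begin{lemma}[Pr\'ekopa-Leindler]\label{lem:PL}
Let $s,t>0$ with $s+t=1$. If Borel functions $U,V,W:\R^d\to[0,\infty]$ satisfy $W(ty+sz)\ge U(y)^tV(z)^s$ for all $y,z$, then $\int W\ge(\int U)^t(\int V)^s$. Here $0\cdot\infty=0$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:infconv}]
Let $s,t>0$ with $s+t=1$. By strong convexity and the hypothesis,
$$tg(y)+sg(z)-g(ty+sz)\ge ts\,\frac\lambda2\|y-z\|^2\ge ts\,\big(a(y)-b(z)\big)\;.$$
So Lemma~\ref{lem:PL} applies to $U=e^{sa-g}$, $V=e^{-tb-g}$ and $W=e^{-g}$. We have $\int W=1$, and $\int V=\E e^{-tb(Y)}\ge\E[1-tb(Y)]=1$. Hence $\E e^{sa(Y)}=\int U\le1$. Let $s\uparrow1$ and apply Fatou's lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:PL}]
First let $d=1$. By monotone convergence we may assume that $U$ and $V$ are bounded. If either vanishes identically there is nothing to prove, so rescale to $\sup U=\sup V=1$. Fix $0<r<1$ and nonempty compact sets $E\subseteq\{U>r\}$ and $F\subseteq\{V>r\}$. The set $\{W>r\}$ contains $tE+s\min F$ and $t\max E+sF$, and these two sets share only one point. Taking suprema over $E$ and $F$, the Lebesgue measures satisfy
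$$|\{W>r\}|\ge t\,|\{U>r\}|+s\,|\{V>r\}|\;.$$
Integrating over $r\in(0,1)$ gives $\int W\ge t\int U+s\int V\ge(\int U)^t(\int V)^s$.

For $d>1$, argue by induction. For $\alpha,\beta\in\R$, the case $d-1$ applies to the sections $U(\cdot,\alpha)$, $V(\cdot,\beta)$ and $W(\cdot,t\alpha+s\beta)$. It shows that the integrals of $U,V,W$ over the first $d-1$ coordinates satisfy the hypothesis in dimension one. Tonelli's theorem finishes the proof.
\end{proof}

\section{Proofs for Section~\ref{sec:regret}}\label{app:regret}

\subsection{Proofs of the Bregman Bounds}

\begin{proof}[Proof of Proposition~\ref{prop:evi}]
For $\rho\in\ptac(\R^d)$, let $c(\rho)$ be the supremum of $\E\langle X,Y\rangle$ over couplings of $X\sim\rho$ with $Y$. Then $G(\rho)=\frac12\E\|X\|^2+\frac12\E\|Y\|^2-c(\rho)$. For a centered convex $v$, the Fenchel-Young inequality gives
\begin{equation}\label{eq:FY}
c(\rho)\le\int v^*\rho,\qquad\text{with equality if }\rho=(\nabla v)\#e^{-g}\;.
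\end{equation}
In particular $c(\rho_k)=\int\phi_k\rho_k$, and the definition of $B_k$ reduces to
$$B_k=\int\phi_k\pi-c(\pi)\ge0\;.$$
These integrals are finite because $\phi_k$ grows at most quadratically. Now add $\log(\pi/\rho_k)$ to both sides of Lemma~\ref{lem:step} and integrate against $\pi$. Every term has an integrable negative part, and we obtain \eqref{eq:evi}.

For the last claim, Brenier's theorem \cite{Brenier,McCann} provides a convex $v$ with $(\nabla v)\#e^{-g}=\pi$. It is finite everywhere because $e^{-g}>0$. It lies a.e.\ between an affine function and $v(0)+\langle y,\nabla v(y)\rangle$, so we may center it. By \eqref{eq:FY}, $B_k=\int(\phi_k-v^*)\pi$. By \eqref{eq:mass}, the function $q:=\rho_k\exp\big(\frac\lambda M(\phi_k-v^*)\big)$ has mass at most one. Therefore
$$\frac\lambda MB_k=\int_{\{\pi>0\}}\pi\log\frac q{\rho_k}\le\int_{\{\pi>0\}}\pi\Big(\log\frac\pi{\rho_k}+\frac q\pi-1\Big)\le KL(\pi|\rho_k)\;,$$
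as claimed.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rest}]
\emph{Part (i).} Sum \eqref{eq:evi} over $k$, and use $KL(\pi|\rho_k)\ge0$ and $B_{T+1}\ge0$.

\emph{Part (ii).} With $\pi=e^{-f}$, Proposition~\ref{prop:evi} and $K_k\ge0$ give the recursion of \cite{DL},
$$B_{k+1}\le\Big(1-\frac{\lambda\eta_k}M\Big)B_k+\frac{A\eta_k^2}{2m}\;.$$
The first claim follows at once. For a constant step-size $\eta\le M/\lambda$, iterating gives $B_T\le e^{-\lambda\eta T/M}B_0+\frac{AM\eta}{2\lambda m}$. Substituting the stated $\eta$ proves the second claim.
\end{proof}

\subsection{Two Examples on Index Ranges}\label{app:index}

\paragraph{The index $T+1$ in Theorem~\ref{thm:main}(ii).} Take $d=1$, $T=0$, $e^{-g}=N(0,1)$, $\pi=e^{-f}=N(1,2/3)$ and $\psi_0(y)=y^2/2$. Then $\lambda=M_0=m_0=\eta_0=1$, $m_1=1/2$, $\bxi_0(y)=(y-3)/2$ and $A_0=7/6$. The regret is $K_0=1-\frac12\log\frac32>\frac34$. If only $m_0\ge m$ were required, we could take $m=1$, and the bound would be $7/12$.

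\paragraph{The factor $(T+1)/T$ in Corollary~\ref{cor:rest}(i).} Take $d=1$, $T=1$, $e^{-f}=e^{-g}=N(0,10)$, $\pi=N(8,10)$ and $\psi_0(y)=y^2/2+10y$. Then $\rho_k=N(10\cdot0.9^k,10)$ and $\bxi_k=0.9^k$, so we may take $m=A=1$. Also $B_0=2$. The regret is $5+4.05-2\cdot3.2=2.65$, which exceeds $B_0+A/(2m)=2.5$.

\end{document}
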